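# Sharp limits of MAP model selection for rare sequence motifs of known width

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta (2008) proposed the maximal a posteriori (MAP) score for choosing the number of sequence motifs, and analysed it for exact motifs at the true alignment. We determine what the score selects, as the sequence length tends to infinity, when it is maximized over all alignments and all numbers of motifs. We assume that the width $w$ is known and large, the background is i.i.d., and the motifs are rare, informative and unlikely to overlap. The selected motifs then partition the set of words enriched by more than a factor $e$, up to a negligible margin. Exact motifs above this threshold are counted correctly, but almost no inexactness is tolerated. Take one motif with a typical consensus, a uniform background on $d$ letters, and usage probability $\rho=d^{-\kappa w}$ with $(d+1)/(2d)<\kappa<1$. The selected number jumps from $1$ to $w$ when the mutation rate crosses $(e-1)(d-1)/(\rho d^w)$. For one motif on a uniform background whose column entries are bounded away from zero and from each other, we find the selected number up to a constant factor; it is exponential in $w$. The results hold for all finite Dirichlet mixture priors on the motif matrices.

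## 1. Introduction: counting motifs from the best alignment

A transcription factor usually binds many variants of one short DNA word. The stochastic dictionary model of Gupta and Liu [6] represents these variants by a single probability matrix, called a motif, and a basic task is to decide how many motifs a sequence contains. The Bayes factor for this question is a sum over all alignments of sites. Gupta [5] proposed keeping only its largest term, the MAP score. For exact motifs, whose sites are identical, she gave conditions under which the score of the true alignment diverges, and under which it increases when a further true motif is included.

Those results leave two questions. Does the score choose the right number of motifs once false alignments compete with the true one? If so, how far can exactness be relaxed?

We answer both for long, rare motifs of known width, under the conditions of Section 2.1. Theorem 2.1 describes the global maximizer of the score, and Theorem 2.2 gives the sharp frequency threshold for including an exact motif. Theorem 3.1 shows, for a single motif on a uniform background, that consistency ends at an explicit mutation rate that is exponentially small in the width. Theorem 3.2 measures the error for matrices with well separated positive entries. In one DNA example, with a single motif conserved at 90% in every column, the criterion selects on the order of $w^{-1/2}(1.62\ldots)^w$ motifs.

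### 1.1. The dictionary model and its MAP score

Fix an alphabet of $d\ge2$ letters, a positive background distribution $p$, and a number $q\ge1$ of true motifs. For a string $x$, write $p(x)=\prod_jp(x_j)$. Motif $k$ has usage probability $\rho_k>0$ and emits a word $x$ of length $w$ with probability $\Theta_k(x)=\prod_{j=1}^w\theta_{kj}(x_j)$. The single letter $a$ has usage probability $(1-\rho)p(a)$, where $\rho=\sum_k\rho_k$. The data $S$ are the first $n$ letters of a concatenation of independent draws from this dictionary.

An *alignment* $A$ is a collection of disjoint windows of length $w$, called sites, divided into $K\ge0$ nonempty types. Let $N_a$ count the letters $a$ outside the sites, $m_k$ the sites of type $k$, and $c_{kj}(a)$ those among them with letter $a$ in column $j$. The score is $MAP(A)=Q(S,A)/Q(S,\emptyset)$, where

$$
Q(S,A)=\int\prod_a\varrho_a^{N_a}\prod_{k=1}^K\Big\{\varrho_k^{m_k}\prod_{j,a}\vartheta_{kj}(a)^{c_{kj}(a)}\Big\}\,d\Pi_K(\varrho,\vartheta).\tag{1.1}
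$$

Under $\Pi_K$, the usage vector $\varrho$ is Dirichlet, with parameter $\beta_a$ for letter $a$ and $\beta$ for each type. Independently, the $K$ matrices are drawn i.i.d. from a finite mixture of product Dirichlet laws. The hyperparameters are arbitrary positive numbers that do not depend on $n$ or $K$. This class includes the Dirichlet mixtures and Dirichlet contaminations in Section 3 of [5].

A *MAP alignment* maximizes (1.1) over all alignments and all $K$. We denote its number of types by $\hat K$. Allowing empty types would change nothing, because an empty type lowers the score.

## 2. Model selection at a known motif width

The MAP score is an integrated complete-data likelihood, like the clustering criteria of Biernacki, Celeux and Govaert [2] and Marbac and Sedki [8]. Such criteria need not recover the order of a mixture with overlapping components; see Baudry [1]. The bias caused by maximizing over labels was studied by Bryant and Williamson [3]. Jensen et al. [7] discuss Bayesian scores for motif alignments and their entropy approximations.

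Apart from [5], the closest work is that of Rajkowski [9] on MAP partitions in Gaussian mixtures. He reduces the problem to a limiting functional and shows that clusters have linear size, two steps that have analogues below. He obtains arbitrarily many clusters by specifying too small a within-cluster variance. Here the model is correctly specified, and we identify the maximizer of the limiting functional.

### 2.1. Conditions on the source

We consider a sequence of sources indexed by $w$. A quantity is *negligible* if it is $O(w^{-C})$ for every $C$.

Put $\ell_{kj}(a)=\theta_{kj}(a)/p(a)$ for $1\le j\le w$, and $\ell_{kj}\equiv1$ for all other $j$. A *placement* $\sigma=(k,s)$ consists of a motif and an integer offset. For a word $x$ of length $w$, define

$$
L_\sigma(x)=\rho_k\prod_{j=1}^w\ell_{k,j-s}(x_j),\qquad 
L(x)=\sum_kL_{k,0}(x)=\sum_k\frac{\rho_k\Theta_k(x)}{p(x)}.
$$

We call $1+L(x)$ the *enrichment* of $x$. Define $L^+_\sigma$ in the same way as $L_\sigma$, with $\max(\ell,1)$ in place of $\ell$. Our conditions are as follows.

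* **(C1)** There is a fixed $\delta>0$ such that $\sum_a\sqrt{\theta_{kj}(a)p(a)}\le e^{-\delta}$ for all motifs $k$ and columns $j$.
* **(C2)** The ratio $\rho^{-1}\sum_xp(x)\min\{1,L(x)\}$ is negligible.
* **(C3)** The number $\Delta=\max_x\max_{\sigma\ne\sigma'}L^+_\sigma(x)L^+_{\sigma'}(x)$ is negligible.

Condition (C1) says that every column is informative, and (C2) that nearly all true sites are strongly enriched. Condition (C3) says that no word is well explained by two placements. Taking $|s|\ge w$ in (C3) shows that $\rho$ is negligible.

To see when (C3) holds, let $p$ be uniform. Suppose that motif $k$ has a consensus word $u_k$, that consensus letters have probability at most $\theta^*$, and that all other letters have probability at most $1/d$. Let $\omega$ be the largest number of agreements between the consensus words of two distinct placements. Each position contributes at most one factor $d\theta^*$ to $L^+_\sigma L^+_{\sigma'}$, or two at an agreement. Therefore

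$$
\Delta\le\rho^2(d\theta^*)^{w+\omega}.\tag{2.1}
$$

Call the consensus words *typical* if $\omega\le w/d+\sqrt{w\log w}$. For uniformly random words, the agreement indicators of two distinct placements are independent with mean $1/d$. By Hoeffding's inequality, all but a fraction $O(1/w)$ of choices are typical.

### 2.2. Asymptotic form of the MAP dictionary

We say that a property holds *in the limit* if there is a $w_0$, independent of the prior, such that for each $w\ge w_0$, almost surely for all large $n$, every MAP alignment has the property. A *box* is a Cartesian product of $w$ nonempty sets of letters. A *line* is a set of $d$ words that agree outside one column.

**Theorem 2.1.** *Assume (C1)–(C3). For a MAP alignment, let $B_k$ be the set of words read at sites of type $k$, and let $E=\bigcup_kB_k$. There is a negligible sequence $\eta$, independent of the prior, such that the following hold in the limit.*

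*(a) We have*
$$\{x:L(x)>e-1+\eta\}\subseteq E\subseteq\{x:L(x)>e-1-\eta\}.$$
*Each $x\in E$ is read at $(1\pm\eta)\,np(x)\{1+L(x)\}$ sites.*

*(b) The sets $B_1,\dots,B_{\hat K}$ are disjoint boxes.*

*(c) On each $B_k$, the function $\log\{1+L(x)\}$ is within $\eta$ of a function of the form $\sum_jh_j(x_j)$.*

*(d) No line contains two of the boxes.*

The constant has a simple interpretation. Making the occurrences of $x$ into a new type changes the log score by roughly $np(x)(1+L)\{\log(1+L)-1\}$, which is positive when the enrichment exceeds $e$.

The main work is to exclude two kinds of competitor. An alignment may shift its sites to avoid mismatches. It may also cover most of the sequence. For instance, one can read from left to right and open a site at every uncovered letter A. This is a complete prefix code, and it loses nothing at first order on background data.

**Theorem 2.2.** *Suppose that the motifs are distinct exact words $u_1,\dots,u_q$, that (C2) and (C3) hold, and that $|\rho_k/p(u_k)-(e-1)|\ge1/w$ for every $k$. In the limit, the selected types are precisely the single words $u_k$ with*
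$$\rho_k>(e-1)\,p(u_k).$$
*In particular, $\hat K=q$ if every motif satisfies this inequality, and $\hat K<q$ otherwise.*

By (2.1), conditions (C2) and (C3) hold for typical words on a uniform background when $\max_k\rho_k=d^{-\kappa w}$ with fixed $\kappa\in((d+1)/(2d),1)$. The other motifs may be arbitrarily rare.

For comparison, the divergence factor (2.4) of [5] for an exact word $u$ of small frequency $c$ is
$$c\{\log(c/p(u))-1\}+O(c^2w^2).$$
It changes sign near $c=e\,p(u)$. The constant in Theorem 2.2 is $e-1$ because the best alignment also collects the chance occurrences of $u$.

Proofs of all theorems are given in the appendices.

## 3. Sensitivity of the selected model size to inexact sites

In this section $q=1$ and $p$ is uniform. Write $\Lambda=\rho d^w$.

### 3.1. The critical mutation rate

Suppose that each letter of a consensus word $u$ is independently replaced, with probability $\epsilon$, by a uniformly chosen different letter. Put

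$$
\epsilon^*=\frac{(e-1)(d-1)}{\Lambda}.
$$

**Theorem 3.1.** *Let $u$ be typical and let $\rho=d^{-\kappa w}$, with fixed $\kappa\in((d+1)/(2d),1)$. There is an $\epsilon_0=\epsilon_0(d,\kappa)>0$ such that, for every sequence $\epsilon=\epsilon_w\in[0,\epsilon_0]$, the following hold in the limit.*

*(i) If $\epsilon\le(1-1/w)\epsilon^*$, then $\hat K=1$.*

*(ii) If $\epsilon\ge(1+1/w)\epsilon^*$, then $\hat K\ge w$. Equality holds if also $\epsilon\le\Lambda^{-1/2}$.*

*(iii) If $\epsilon=\Lambda^{-1/b}$ for a fixed non-integer $b>1$, then $\hat K\asymp w^{\lfloor b\rfloor}$.*

Just above $\epsilon^*$, all but an exponentially small fraction of the true sites are still exact. The single mutants have become enriched enough to be selected, while the double mutants have not. The selected words form a Hamming ball of radius one, which cannot be partitioned into fewer than $w$ boxes.

### 3.2. Matrices with positive entries

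**Theorem 3.2.** *Fix $\delta_0>0$. Suppose that every entry of $\Theta$ is at least $\delta_0$, and that any two entries in the same column differ by at least $\delta_0$. Assume (C2) and (C3). Then, in the limit,*

$$
\hat K\ \asymp\ \#\{x:L(x)>e-1\}\ \asymp\ \frac1{\sqrt w}\min_{0\le\alpha\le1}\Lambda^\alpha\prod_{j=1}^w\sum_a\theta_j(a)^\alpha .\tag{3.1}
$$

*The implied constants depend only on $d$ and $\delta_0$. The minimum is at least $e^{H(\Theta)}$, where $H(\Theta)\asymp w$ is the entropy of a site.*

Thus an average selected motif contains only a bounded number of distinct words.

**Example.** Let $d=4$ and $\rho=e^{-0.9w}$. Let every column be a permutation of $(0.90,0.05,0.03,0.02)$, with a typical consensus. Condition (C3) follows from (2.1), because $1.25\log3.6<1.8$. The ratio in (C2) is at most $\mathbb E_\Theta L^{\alpha-1}$ for $0\le\alpha\le1$. This is exponentially small for $\alpha$ slightly below one, because each column has relative entropy $0.958\ldots>0.9$ from the background. Formula (3.1) gives $\hat K\asymp w^{-1/2}(1.62\ldots)^w$.

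## 4. Discussion and conclusions

Under (C1)–(C3), the maximized MAP score counts sufficiently frequent exact motifs correctly, as the results of [5] suggest. In the setting of Theorem 3.1, this conclusion extends to the mutation rate $\epsilon^*$ and no further. No choice of pseudocounts or Dirichlet mixture weights moves the threshold.

Two effects cause the overcount. Weak sites are discarded, so the selected words do not form a box. Chance matches are retained, so the selected words have frequencies close to $p+\rho\Theta$, which is not a product measure.

The results concern the global maximizer, with $n\to\infty$ at a large fixed width. They give no explicit sample size, and they do not describe where a progressive or local search stops. Condition (C3) also excludes frequent motifs, for which we have not determined the limiting dictionary.

## Appendix A: Proof of Theorem 2.1

Throughout, $w$ is large. The symbol $\eta$ denotes a negligible sequence that depends only on the sources and may change between occurrences. In particular, it absorbs powers of $w$. The positive constants $c,C$ depend only on $p,q,\delta$, while $c_w,C_w$ may also depend on $w$ and the prior. Put $p_*=\min_ap(a)$, and note that $\log(1+L)\le Cw$.

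### A.1. Reduction to a variational problem

For counts $n_i$ with total $m\ge1$ and fixed Dirichlet parameters $\gamma_i$, Stirling's formula gives

$$
\int\prod_i\vartheta_i^{n_i}\,d\mathrm{Dir}(\gamma)\asymp m^{1/2-\sum\gamma_i}\prod_i(n_i/m)^{n_i}(n_i+1)^{\gamma_i-1/2}.\tag{A.1}
$$

An alignment cuts $S$ into *tokens*, which are single letters and words of length $w$. Let $n_t$ count token $t$, ignoring types, and let $N=\sum_tn_t$. Put $W(A)=\prod_t(n_t/N)^{n_t}$, and let $\hat W(A)$ be the maximum of the integrand in (1.1).

We have $Q\le\hat W\le W$, because summing over types turns any parameter value into a distribution on tokens. If each distinct site word is given its own type, (A.1) shows that $Q\ge n^{-C_w}W$. Hence a MAP alignment $A_n$ satisfies

$$
W(A_n)\ge\hat W(A_n)\ge n^{-C_w}W(A')\qquad\text{for every alignment }A'.\tag{A.2}
$$

Let $P$ be the stationary law of the source. Almost surely, every finite string $y$ has limiting frequency $P(y)$. Fix such a realization and any subsequence of MAP alignments. It suffices to prove the theorem along a further subsequence. We may therefore assume that the frequencies of all finite patterns of letters and site starts converge. A *rate* will mean a limiting count per position.

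Let $\nu(t)$ be the rate of token $t$, and define

$$
\tau=\sum_t\nu(t)\in[1/w,1],\qquad\pi=\nu/\tau,\qquad\psi(t)=\log\frac{\pi(t)}{p(t)},\qquad\Phi(\nu)=\sum_t\nu(t)\psi(t).
$$

Then $n^{-1}\log\{W(A_n)/p(S)\}\to\Phi(\nu)$. By (A.2),

$$
\Phi(\nu')\le\Phi(\nu)\tag{A.3}
$$

whenever $\nu'$ comes from an alignment obtained from $(S,A_n)$ by a rule of finite range.

We also need a comparison inequality. Let $\nu,\nu'$ be the token rates of any two alignments, with $\nu(a)>0$ for every letter. For words $x$ of length $w$, put

$$p_\nu(x)=\tau\prod_j\pi(x_j),\qquad\phi_x(v)=v\log\frac{v}{e\,p_\nu(x)}.$$

Then

$$
\Phi(\nu')-\Phi(\nu)\ge\sum_x\{\phi_x(\nu'(x))-\phi_x(\nu(x))\}.\tag{A.4}
$$

To see this, regard the letter rates as affine functions of the word rates. With $v=\sum_x\nu(x)$, their sum is $\tau_0=1-wv$, and $\tau=1-(w-1)v$. Up to a constant, $\Phi-\sum_x\nu(x)\log\nu(x)$ equals

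$$
\sum_a\nu(a)\log\frac{\nu(a)}{\tau_0}+(\tau_0\log\tau_0-\tau\log\tau).
$$

The first term is convex. The second has second derivative $w^2/\tau_0-(w-1)^2/\tau>0$ in $v$. The derivative of their sum with respect to $\nu(x)$ is $-\log\{e\,p_\nu(x)\}$. The tangent plane inequality now gives (A.4).

### A.2. Word frequencies under the source

Window $i$ consists of positions $i+1,\dots,i+w$. Given the true sites, the letters are independent. The probability that specified true sites are all present is at most the product of their usage probabilities.

Window $0$ meets no true site with probability $1\pm\eta$. For $|s|<w$, it meets only the site $(k,s)$ with probability $(1\pm\eta)\rho_k$. It meets at most two sites, and each pair contributes at most $\Delta p(x)$ to $P(x)$. Hence

$$
P(x)=(1\pm\eta)p(x)\Big\{1+\sum_{k,\,|s|<w}L_{k,s}(x)\Big\}.\tag{A.5}
$$

Call $x$ *high* if $L_\sigma(x)\ge1$ for some $\sigma=(k,s)$. By (C3), this placement is unique, $|s|<w$, and $L^+_{\sigma'}(x)\le\Delta$ for all other placements. A high word is *centred* if $s=0$, and *shifted* otherwise. For any word, at most one $L_\sigma$ exceeds $\sqrt\Delta$. Thus a word that is not high has $P(x)\le(2+\eta)p(x)$, and a word that is not centred has $L(x)\le1+\eta$.

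An occurrence of a high word in window $i$ *points to the anchor* $(k,i+s)$. Two disjoint occurrences cannot point to the same anchor, since the product of their $L_\sigma$ values would be at most $\rho_k\max L^+_{k,0}\le\Delta$. An occurrence is *isolated* if no different anchor lies within distance $2w$ of its anchor.

**Lemma A.1.** *Let $x$ be high, with placement $\sigma$. Consider the event that window $0$ reads $x$ and that either this occurrence is not isolated, or a true site other than $\sigma$ starts within distance $5w$. This event has probability at most $\eta p(x)$.*

*Proof.* A specified true site $\sigma'\ne\sigma$ contributes at most

$$p(x)L_{\sigma'}(x)\{1+L_\sigma(x)\}(1+\Delta)^{2qw}\le3\Delta p(x),$$

and there are $O(w)$ choices.

Now suppose that no such site is present. Fix a window $J$ and an anchor $\sigma'=(k',s')\ne\sigma$ to which it might point. There are $O(w^2)$ choices that could violate isolation. The indicator that $J$ points to $\sigma'$ is at most $\rho_{k'}\prod_{i\in J}\ell_{k',i-s'}(X_i)$, where $X_i$ is the letter at position $i$.

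Let $I_0,I,I'$ be the intervals occupied by $x,\sigma,\sigma'$. The factors outside $I_0\cup I$ have mean one. The joint probability is therefore at most

$$
2p(x)L_\sigma(x)\,\rho_{k'}\max_y\prod_{i\in I'\cap(I_0\cup I)}\max\{1,\ell_{k',i-s'}(y_i)\},
$$

where $y$ ranges over extensions of $x$.

The likelihood ratios in this expression involve only the positions in $(I_0\cap I)\cup\{I'\cap(I_0\cup I)\}$. This set lies in an interval of length $w$. Indeed, if $I'$ meets both $I_0\setminus I$ and $I\setminus I_0$, the set lies in $I'$. Otherwise it lies in $I_0$ or in $I$. Applying (C3) on that interval bounds the expression by $2\Delta p(x)$. ∎

In particular, the isolated occurrences of a centred word $z$ have rate $(1\pm\eta)p(z)\{1+L(z)\}$. None of them overlaps another centred occurrence.

### A.3. The selected tokens are nearly independent

Apply (A.4) with the empty alignment as base. For that alignment, $\Phi\ge0$ and $p_\nu=(1\pm\eta)p$. As competitor, take all isolated occurrences of the words with $L\ge e-1$. Since $\sum_xp(x)L(x)=\rho$, (A.3) shows that the MAP rates satisfy

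$$\Phi(\nu)\ge\sum_xp(x)(1+L)\{\log(1+L)-1\}_+-\eta\rho.$$

The convex function $F(v)=(1+v)\log(1+v)-v$ has $F(0)=0$ and $F(e-1)=1$. Consequently

$$(1+v)\{\log(1+v)-1\}_+\ge F(v)-\min(1,v),$$

and (C2) gives $\Phi(\nu)\ge\sum_xp(x)F(L(x))-\eta\rho$.

Define

$$G(x)=\log(1-\rho)+\log\{1+(1-\rho)^{-w}L(x)\},\qquad\bar G=\sum_xP(x)G(x).$$

Then $G\le-\rho+(1+\eta)\log(1+L)$. For distinct placements, $L_\sigma L_{\sigma'}\le\sqrt\Delta(L_\sigma+L_{\sigma'})$, whose mean under $p$ is at most $2\sqrt\Delta\rho$. So the terms with $s\ne0$ in (A.5) contribute at most $\eta\rho$ to $\sum_xP(x)\log(1+L)$. It follows that $\bar G\le\sum_xp(x)F(L(x))+\eta\rho$. We have obtained

$$
\bar G-\Phi(\nu)\le\zeta,\qquad\sum_xP(x)|G(x)|\le Cw\rho,\tag{A.6}
$$

where $\zeta>0$ depends only on the source and $\zeta/\rho$ is negligible.

Let $\mu_M$ be the limiting distribution of $M$ consecutive tokens. These distributions define a stationary process $\mu$ with marginal $\pi$. Write $\Pr$ for the law of an i.i.d. sequence $(T_i)$ with marginal $\pi$. Set

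$$\xi=\psi(T_0)-\sum_{\text{windows }x\text{ meeting }T_0}G(x).$$

Let $\xi'$ be the same quantity after $T_0$ is replaced by an independent copy $T_0'$.

**Lemma A.2.** *We have $0\le\Phi(\nu)\le Cw\rho$. Moreover, for every $M$ and every $0<\lambda\le1$,*

$$
D_M:=KL(\mu_M\,\|\,\pi^M)\le Mw\zeta,\qquad\Pr(|\xi-\xi'|>\lambda)\le\frac{\eta\rho}{\lambda^2}.\tag{A.7}
$$

*Proof.* For every string $y$,

$$P(y)\le e^{Cw}p(y)\exp\Big\{\sum_{\text{windows }x\text{ in }y}G(x)\Big\}.$$

This follows by summing over configurations of true sites and dropping the requirement that interior sites be disjoint. Sites that cross an end of $y$ contribute the factor $e^{Cw}$.

Let $U_M$ be $\sum_{i=1}^M\psi(T_i)$ minus the sum of $G$ over the windows contained in $T_1\cdots T_M$. A token string cannot occur more often than the text it spells, so $\tau\mu_M(t_1,\dots,t_M)\le P(t_1\cdots t_M)$. Therefore

$$
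\mu_M\le e^{Cw-U_M}\pi^M,\qquad\mathbb E_\mu U_M=\frac M\tau\{\Phi(\nu)-\bar G\}+O(w^2).\tag{A.8}
$$

In particular, $\mathbb E_\mu e^{U_M}\le e^{Cw}$. Jensen's inequality and $M\to\infty$ give $\Phi(\nu)\le\bar G\le Cw\rho$. Comparison with the empty alignment gives $\Phi(\nu)\ge0$.

By (A.6) and (A.8), $D_M\le Mw\zeta+Cw^2$. The sequence $D_M=MH(\pi)-H(\mu_M)$ is superadditive, so $D_M\le D_{jM}/j$ for every $j$. Letting $j\to\infty$ proves the first bound in (A.7).

Take $M=mw$ with $m=\lfloor(100w^2\zeta)^{-1}\rfloor$. The exponential moment bound gives $\mathbb E_\mu(U_M)_+\le Cw$, and (A.8) then gives $\mathbb E_\mu|U_M|\le Cw^2$. Since $D_M\le1/100$, the inequalities of Markov and Pinsker yield

$$\Pr(|U_M|\le Cw^2)\ge3/4.$$

Draw independent copies of $T_w,T_{2w},\dots,T_{(m-1)w}$. No window meets two of these tokens, so the effects of replacing them on $U_M$ are additive. Put $\chi=\Pr(|\xi-\xi'|>\lambda)$, and let $R$ count the replacements whose effect exceeds $\lambda$ in absolute value. The indicators are 1-dependent. Hence $R$ has mean $(m-1)\chi$ and variance at most $3(m-1)\chi$. If $(m-1)\chi\ge100$, then $R\ge(m-1)\chi/2$ with probability at least $3/4$.

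Condition on all the other tokens and on the unordered pairs formed by each token and its copy. Then $U_M$ is a constant plus a sum with independent uniform signs, in which $R$ coefficients exceed $\lambda/2$. By the Littlewood–Offord inequality of Erdős [4], such a sum lies in a given interval of length $\lambda$ with probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}\le R^{-1/2}$. Thus either $(m-1)\chi<100$, or

$$\frac34\le\frac14+\frac{Cw^2}{\lambda\sqrt{(m-1)\chi}}.$$

In both cases $\chi\le Cw^6\zeta/\lambda^2$. ∎

### A.4. Exclusion of dense alignments

**Lemma A.3.** *Every letter satisfies $\pi(a)=(1\pm\eta)p(a)$. Consequently $\tau=1\pm\eta$ and $p_\nu(x)=(1\pm\eta)p(x)$.*

*Proof.* **Step 1: most tokens have their background probability.** Under $\mu$, the sum of $|G|$ over the windows meeting $T_0$ has mean at most $Cw^3\rho$, by (A.6). It is therefore at most $\sqrt\rho$ outside an event of probability $\eta$. By (A.7) and Pinsker's inequality, the same is true under $\Pr$.

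Taking $\lambda=\sqrt\rho$ in (A.7), we get $|\psi(T_0)-\psi(T_0')|\le3\sqrt\rho$ outside probability $\eta$. So $\psi(T_0)$ lies within $3\sqrt\rho$ of some constant, outside probability $\eta$. Its mean $\Phi(\nu)/\tau$ is negligible. Its second moment is $O(w^2)$, because $\psi\le Cw$ and $\mathbb E e^{-\psi}\le\sum_tp(t)=2$. By the Cauchy–Schwarz inequality, the constant is negligible.

Thus $|\psi(t)|\le\eta$ outside a set of $\pi$-mass $\eta$. Call the tokens that satisfy this inequality *plain*. If all letters are plain, the lemma follows.

Suppose that some letter is not plain. It has negligible mass, and every letter has $\pi(a)\le(1+\eta)p(a)$. The words of length $w$ then have mass at least $p_*/2$, so

$$\tau\le C/w.\tag{A.9}$$

We show that such an alignment cannot account for the true sites.

**Step 2: high tokens are scarce.** Let $Y$ be the first $s\le w$ letters of $T_1T_2\cdots$. Summing over the number of initial single-letter tokens gives

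$$
\Pr(Y=y,\ T_1,\dots,T_w\text{ plain})\le2(s+1)p(y).\tag{A.10}
$$

The same bound holds to the left of $T_0$.

Condition on $T_0=x$, where $x$ is high with placement $\sigma=(k,s)$. Apart from an event of probability $\eta$, the $w$ tokens on each side are plain. Restricted to that event, the value of $L_{k',0}$ on the window at offset $i$ has mean at most $2(|i|+1)L_{k',i}(x)$, by (A.10). Markov's inequality shows that the following hold together with probability at least $1/3$:

* the term $(k',i)=\sigma$ is at most $4(|s|+1)L_\sigma(x)$;
* all other terms with $|i|<w$ have sum at most $\eta$;
* $T_0'$ is plain.

On this event, $\xi\ge\psi(x)-\log\{10(|s|+1)L_\sigma(x)\}$. Also $\xi'\le1$, since $G\ge\log(1-\rho)$. By (A.7) with $\lambda=1$, the high words that violate

$$\pi(x)\le10e^2(|s|+1)p(x)L_\sigma(x)$$

have total $\pi$-mass at most $\eta\rho$. Summing over $x$, the rate $\nu_s$ of high tokens with offset $s$ satisfies

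$$\nu_s\le C(|s|+1)\tau\rho+\eta\rho.\tag{A.11}$$

**Step 3: comparison with the source.** Let $\mathcal H$ consist of the words $z$ for which, for some $k$,

* $L_{k,0}(z)\ge w^4$; and
* for every $s_0\le s\le w$, the products of $\ell_{kj}(z_j)$ over the first $s$ columns and over the last $s$ columns are both at least $e^{\delta s}$.

By (C2), the first requirement fails for a negligible fraction of true sites. By (C1) and Markov's inequality for the inverse square root, each product in the second is too small with $\Theta_k$-probability at most $e^{-\delta s/2}$. Choose $s_0$ to be a large constant. Then the isolated occurrences of words in $\mathcal H$ have rate at least $\rho/2$, whereas $p(\mathcal H)\le\rho/w^4$.

Let $\mathcal F$ be the event that some window starting in $T_0$ reads a word of $\mathcal H$, and that every high token meeting this window points to the window's own anchor. The event depends only on $T_0,\dots,T_{w-1}$. Every isolated occurrence of a word in $\mathcal H$ produces it, and at most one such occurrence starts in any token. Therefore $\tau\mu(\mathcal F)\ge\rho/2$.

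We bound $\tau\Pr(\mathcal F)$ in two cases.

First, suppose that no high token meets the window. There are $O(w^2)$ possible patterns of token boundaries, and each involves at most two tokens of length $w$. These have $\pi(t)\le wP(t)\le3wp(t)$. The contribution is at most $C\tau w^4p(\mathcal H)\le C\tau\rho$.

Second, suppose that a high token with offset $s$ points to the window. The remaining $|s|$ letters of the window are independent of that token. If $|s|\ge s_0$, then by (A.10) their likelihood ratio reaches $e^{\delta|s|}$ with probability at most $2(|s|+1)e^{-\delta|s|}+\eta$. By stationarity we may count each window from the token that points to it. Using (A.11), the contribution is at most

$$
\sum_{|s|<s_0}\nu_s+\sum_{s_0\le|s|<w}\nu_s\{2(|s|+1)e^{-\delta|s|}+\eta\}\le C\tau\rho+\eta\rho.
$$

Finally, relative entropy dominates squared Hellinger distance, so $\mu(\mathcal F)\le2\Pr(\mathcal F)+2D_w$. Together with (A.7) and (A.9), this gives $\rho/2\le C\rho/w$, a contradiction. ∎

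### A.5. Exclusion of shifted sites

**Lemma A.4.** *The set of words with $\nu(x)>0$ satisfies the inclusions in Theorem 2.1(a). On this set, $\nu(x)=(1\pm\eta)p(x)\{1+L(x)\}$.*

*Proof.* Suppose that $\nu(x)>0$. Deleting all sites that read $x$, and using (A.3) and (A.4), gives $\nu(x)\ge e\,p_\nu(x)$. By Lemma A.3, $P(x)\ge(e-\eta)p(x)$, so $x$ is high.

For a centred word $z$, let $\bar\nu(z)$ be the rate of those occurrences that are isolated or are already sites. Then $\bar\nu(z)=(1\pm\eta)p(z)\{1+L(z)\}$. Let $E^*$ be the set of centred words with $\bar\nu(z)\ge e\,p_\nu(z)$. It contains every centred word with $\nu(z)>0$.

Modify the alignment by deleting all sites that are not centred and adding all isolated occurrences of words in $E^*$. The resulting sites are disjoint. By (A.3) and (A.4),

$$
\sum_{z\in E^*}\{\phi_z(\bar\nu(z))-\phi_z(\nu(z))\}\le\sum_{x\text{ shifted}}\phi_x(\nu(x)).\tag{A.12}
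$$

Put $\Gamma(z)=\log\{\bar\nu(z)/(e\,p_\nu(z))\}$ on $E^*$, and $\Gamma(z)=0$ elsewhere. Each term on the left of (A.12) is at least $\{\bar\nu(z)-\nu(z)\}\Gamma(z)$. Also, for every word $z$,

$$\Gamma(z)\ge\{\log(1+L(z))-1-\eta\}_+.$$

Let $m(x,z)$ be the rate of isolated shifted sites $x$ whose anchor window reads $z$. If $z\in E^*$, that window is an isolated occurrence of $z$. It was not a site before, since it overlaps $x$. Different isolated sites give different anchor windows. Hence $\bar\nu(z)-\nu(z)\ge\sum_xm(x,z)$, and the left side of (A.12) is at least $\sum_{x,z}m(x,z)\Gamma(z)$.

Fix a shifted word $x$ with $\nu(x)>0$ and placement $(k,s)$. The word $z$ is determined by its $|s|$ letters $y$ outside $x$. Put $Y(y)=1+L_{k,0}(z)$. The probability of seeing $x$ and $y$, with no nearby true site except possibly $(k,s)$, is at most $p(x)p(y)Y(y)$. Define $g(y)\in[0,1]$ by

$$\min\{m(x,z),\,p(x)p(y)Y(y)\}=p(x)p(y)Y(y)g(y).$$

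Let expectations refer to $y\sim p$, and put $v=\mathbb E[gY]$. Lemma A.1 gives $|v-\nu(x)/p(x)|\le\eta$, so $v\ge5/2$. With $V=Y/v$ we have $\mathbb E[gV]=1$, and therefore

$$
\mathbb E[gV\log V]=\mathbb E[g(V\log V-V+1)+1-g]\ge\mathbb E\min\{1,\,V\log V-V+1\}.\tag{A.13}
$$

The right side is bounded away from zero. Indeed, put $\delta'=1-e^{-\delta}$. By (C1), each column has a letter with $\ell\ge1+\delta'$ and a letter with $\ell\le1$. Fix all but one letter of $y$. The two choices for the remaining letter give values satisfying $Y_1-1\ge(1+\delta')(Y_2-1)$. Since $v\ge5/2$, they cannot both lie in $v(1\pm\delta'/10)$. So $|V-1|>\delta'/10$ with probability at least $p_*$, and (A.13) is at least a constant $c>0$.

It follows that

$$
\sum_zm(x,z)\Gamma(z)\ge p(x)\,v(\log v-1+c-\eta)\ge\phi_x(\nu(x))+(c-\eta)\nu(x).
$$

Summing over $x$ and comparing with (A.12), we conclude that every shifted word has rate zero.

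The terms on the left of (A.12) are nonnegative, so they now all vanish. The function $\phi_z$ is strictly increasing on $[e\,p_\nu(z),\infty)$. Thus $\nu(z)=\bar\nu(z)$ whenever $\nu(z)>0$. A word of $E^*$ can have $\nu(z)=0$ only if $\bar\nu(z)=e\,p_\nu(z)$. The lemma follows. ∎

### A.6. The motif types

We return to finite $n$. By Lemma A.3, $N_a\ge cn$ for every letter and all large $n$.

Consider a site $x$ of type $k$, and remove it from the counts in (1.1). Restoring it as $w$ single letters multiplies the integral by at least $c_w$. Here we use the fact that the total usage pseudocount is at most $C_wn$. For any column $j$, restoring it as a site multiplies the integral by at most

$$C_w\,\frac{m_k}{n}\cdot\frac{c_{kj}(x_j)}{m_k}.$$

This bound holds for the predictive probability under each Dirichlet component, and hence under the mixture. If removing the site empties its type, deleting that type raises the score further. Optimality therefore forces $c_{kj}(x_j)\ge c_wn$.

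So every nonzero entry of every count matrix is of order $n$, and $\hat K$ is bounded. Pass to a subsequence on which $\hat K$ and all column supports are constant, and on which the rates $\nu(k,x)$ of word $x$ in type $k$ exist. Let $\nu^{(k)}=\sum_x\nu(k,x)$. Let $\Theta_k^*$ be the product of the column marginals of $\nu(k,\cdot)/\nu^{(k)}$. It is positive exactly on the box of column supports.

Taking $A'=A_n$ in (A.2) gives

$$
0=\lim\frac1n\log\frac{W(A_n)}{\hat W(A_n)}
=\sum_{k,x}\nu(k,x)\log\frac{\nu(x)}{\nu(k,x)}+\sum_{k,x}\nu(k,x)\log\frac{\nu(k,x)}{\nu^{(k)}\Theta_k^*(x)}.
$$

Both sums are nonnegative, so both vanish. Thus $\nu(x)=\nu(k,x)=\nu^{(k)}\Theta_k^*(x)>0$ throughout the box of type $k$. For large $n$, this box is therefore $B_k$. The boxes are disjoint, and their union is the set of words with $\nu(x)>0$. Together with Lemma A.4, this proves (a), (b) and (c).

For (d), formula (A.1) gives

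$$Q(S,A_n)\asymp\hat W(A_n)\,n^{-(d-1)/2-\sum_k\mathrm{pen}(B_k)}.$$

Here, for a box $B$ with column supports $B^1,\dots,B^w$,

$$
\mathrm{pen}(B)=\frac12+\min_\gamma\sum_j\Big\{\frac{|B^j|-1}2+\sum_{a\notin B^j}\gamma_{ja}\Big\},
$$

and the minimum runs over the components of the prior. Suppose that two of the boxes, $B$ and $B'$, lie in one line. Merging their types leaves $\hat W$ unchanged, and

$$\mathrm{pen}(B\cup B')<\mathrm{pen}(B)+|B'|/2\le\mathrm{pen}(B)+\mathrm{pen}(B').$$

The merged alignment has a larger score for large $n$, a contradiction. This completes the proof of Theorem 2.1. ∎

## Appendix B: Proof of Theorem 2.2

Exact motifs satisfy (C1). By Theorem 2.1(a), $E$ consists of the words $u_k$ with $\rho_k>(e-1)p(u_k)$. If two of them, $u_k$ and $u_{k'}$, differed in only one column, then $L^+_{k,0}(u_k)L^+_{k',0}(u_k)\ge p_*$, contrary to (C3). Every box with more than one word contains two words that differ in one column. By part (b), all the boxes are therefore single words. ∎

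## Appendix C: Proof of Theorem 3.1

Choose $\epsilon_0\le1/3$ so that

$$d^{\kappa/2}(d^{-1/2}+\sqrt{\epsilon_0})<1,\qquad d^{1-\kappa}(1-\epsilon_0)>1.$$

The sum in (C1) is at most $d^{-1/2}+\sqrt\epsilon$. This gives (C1), and it gives (C2) through $\min(1,L)\le\sqrt L$. Condition (C3) follows from (2.1).

On words at Hamming distance $h$ from $u$, the function $L$ takes the value

$$L_h=\Lambda(1-\epsilon)^{w-h}\Big(\frac\epsilon{d-1}\Big)^h.$$

Thus $L_0\to\infty$, $L_{h+1}\le L_h/2$ and $L_w<1$. Also $L_1=(e-1)(\epsilon/\epsilon^*)(1-\epsilon)^{w-1}$.

In case (i), Theorem 2.1(a) gives $E=\{u\}$, so $\hat K=1$.

In case (ii), $L_1$ is log-concave in $\epsilon$. Checking the two ends of the allowed interval gives $L_1\ge(e-1)\{1+1/(2w)\}$. Let $h\in[1,w-1]$ be the largest integer with $L_h>e-1+\eta$. Then $E$ contains the ball of radius $h$ about $u$ and lies in the ball of radius $h+1$.

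Suppose that a selected box contains two words at distance $h$ with different sets of mismatched columns. It also contains a word mismatched on the union of these sets. The union therefore has size $h+1$, and $1\le L_{h+1}\le2$. Varying the two columns in which the sets differ gives four words of the box, at distances $h-1,h,h,h+1$. With $v=L_h/L_{h+1}\ge2$,

$$
\frac{(1+L_{h-1})(1+L_{h+1})}{(1+L_h)^2}-1=\frac{L_{h+1}(v-1)^2}{(1+vL_{h+1})^2}\ge\frac1{25}.
$$

By Theorem 2.1(c), the left side is negligible, a contradiction. Hence $\hat K\ge\binom wh\ge w$.

If also $\epsilon\le\Lambda^{-1/2}$, then $L_2\le1$, and $E$ is the ball of radius one. Every box in this ball lies in one of the $w$ lines through $u$. Part (d) gives $\hat K\le w$.

In case (iii), $L_{\lfloor b\rfloor}\to\infty$ and $L_{\lfloor b\rfloor+1}\to0$. So $E$ is the ball of radius $h=\lfloor b\rfloor$, and $\binom wh\le\hat K\le|E|=O(w^h)$. ∎

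## Appendix D: Proof of Theorem 3.2

The separation of the entries implies (C1). In this appendix, constants depend only on $d$ and $\delta_0$.

Let $Z(\alpha)=\sum_xL(x)^\alpha$, the function minimized in (3.1). Under the product law $L^\alpha/Z(\alpha)$, the variable $\log L$ is a constant plus $w$ independent bounded terms. Their variances are bounded away from zero, uniformly for $0\le\alpha\le1$. By the Berry–Esseen theorem, the distribution function of $\log L$ is within $C/\sqrt w$ of the normal one with the same mean and variance.

The mean is $(\log Z)'(\alpha)$, and its derivative is the variance, which is of order $w$. At $\alpha=0$, the mean is at most $-cw$, by (C1) and Jensen's inequality. At $\alpha=1$, it is positive, because (C2) makes $\Theta(L\le1)$ negligible. Thus the mean vanishes at the minimizing $\alpha$, and this $\alpha$ lies in $[c,1]$. Fix it, and write $Z=Z(\alpha)$.

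Under the corresponding law, $\log L$ lies in any given unit interval with probability at most $C/\sqrt w$. For a large constant $C_0$, it lies in $[1,C_0]$ with probability at least $1/\sqrt w$. The size of a set $B$ of words is $Z\,\mathbb E[L^{-\alpha};B]$. Therefore

$$
\frac{cZ}{\sqrt w}\le\#\{x:e\le L(x)\le e^{C_0}\}\le\#\{x:L(x)\ge1\}\le\frac{CZ}{\sqrt w}.\tag{D.1}
$$

Both $E$ and $\{L>e-1\}$ lie between these two sets. In particular, $\hat K\le|E|\le CZ/\sqrt w$.

For the lower bound, take a word with $e\le L\le e^{C_0}$. Suppose that its box allows more than one letter in each of two columns. The box then contains four words with values $L,Lv_1,Lv_2,Lv_1v_2$, where $\delta_0\le v_i\le1/\delta_0$ and $|v_i-1|\ge\delta_0$. We have

$$
\big|(1+L)(1+Lv_1v_2)-(1+Lv_1)(1+Lv_2)\big|=L\,|1-v_1|\,|1-v_2|\ge\delta_0^2.
$$

All four factors on the left are bounded, so this contradicts Theorem 2.1(c). The box therefore lies in a line and has at most $d$ words. By (D.1), $\hat K\ge cZ/(d\sqrt w)$.

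Finally, Jensen's inequality gives

$$Z=\mathbb E_\Theta[L^\alpha/\Theta]\ge\exp\{H(\Theta)+\alpha\,\mathbb E_\Theta\log L\}\ge e^{H(\Theta)}.$$

Every column has entropy bounded away from zero, so $H(\Theta)\asymp w$. ∎
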